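# The Optimal Adaptive Regret Exponent for Online Omniprediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well one public forecast can serve all downstream decision makers in a changing environment. A forecaster predicts an adversarial outcome in $[0,1]^d$. Stateless agents, with any number of actions and bounded affine utilities, best respond. Let $\alpha_d$ be the positive root of $2\alpha(1+\alpha)^{d-1}=1$. We give a forecaster under which all agents simultaneously have regret $\tilde O(|I|^{1-\alpha_d})$ on every time interval $I$, and we prove that no forecaster has a better exponent. Thus the square-root rate is possible only for $d=1$, the rate for $d=2$ is $|I|^{(3-\sqrt3)/2}$, and $\alpha_d\sim(\ln d)/d$. The best dynamic regret bound of the form $T^{1-\alpha}(\Delta+1)^\alpha$, against benchmarks with $\Delta$ changes, has $\alpha=\Theta((\log d)/d)$. For agents with strictly feasible long term constraints, we bound swap regret and constraint violation on every interval with $\alpha=1/(d+2)$, which is optimal up to a factor $O(\log d)$.

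## 1 Introduction

In online omniprediction, a forecaster publishes a prediction $p_t$ of an outcome $y_t\in\mathcal Y=[0,1]^d$ in each of $T$ rounds. An agent with action set $\mathcal A$ and utility $u:\mathcal A\times\mathcal Y\to[0,1]$ trusts the prediction and plays $a_t\in\arg\max_a u(a,p_t)$. The agent's regret to an action $a$ on an interval $I$ is
$$\mathrm{Reg}(u,a,I)=\sum_{t\in I}\big(u(a,y_t)-u(a_t,y_t)\big).$$
An *adaptive regret* bound controls this quantity on every interval, in terms of the interval's length. It yields a bound on the *dynamic regret*
$$\mathrm{Reg}_{\rm dyn}(u,\vec a)=\sum_{t=1}^T\big(u(\vec a_t,y_t)-u(a_t,y_t)\big)$$
in terms of the number $\Delta(\vec a)$ of changes in the benchmark sequence $\vec a$.

Two facts suggest that square-root rates should be possible. An agent who learns alone can have regret $\tilde O(\sqrt{|I|})$ on all intervals (Daniely et al., 2015). And on the single interval $[T]$, one forecaster can give *every* agent expected regret $O(\sqrt{dT})$, however many actions the agent has (Kleinberg et al., 2023; Luo et al., 2024).

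Bechavod, Lu and Roth (2025b) brought these goals together. They obtain square-root adaptive and dynamic regret for stateless agents, even under strictly feasible long term constraints. However, their forecaster is built for a given finite set $\mathcal N$ of agents, and their bounds grow with $|\mathcal A|\log|\mathcal N|$. This leaves open what can be promised to all agents, which is the aim of omniprediction. We answer this question. Appendix A discusses further related work.

### 1.1 Our Results

**The Exact Exponent for Adaptive Regret.** Let $\alpha_d>0$ solve
$$2\alpha(1+\alpha)^{d-1}=1. \tag{1}$$
The optimal guarantee for all agents and all intervals is $|I|^{1-\alpha_d}$ (Theorems 1 and 2).

| $d$ | 1 | 2 | 3 | 10 | $d\to\infty$ |
|---|---|---|---|---|---|
| $1-\alpha_d$ | $1/2$ | $(3-\sqrt3)/2\approx0.634$ | $\approx0.703$ | $\approx0.854$ | $1-(1+o(1))\frac{\ln d}{d}$ |

The upper bound holds with high probability for all agents at once, against an adaptive adversary. The forecaster runs in polynomial time for fixed $d$. The lower bound already holds for the expected regret of one agent, unknown to the forecaster, on an oblivious sequence.

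**A Curse of Dimensionality for Dynamic Regret.** The best $\alpha$ in a bound $T^{1-\alpha}(\Delta+1)^\alpha$ lies between $\alpha_d$ and $3\alpha_d$. So no dimension-free exponent is possible, whatever the constant in front. The rate $\sqrt{T(\Delta+1)}$ fails for every $d\ge2$ (Theorem 3). If $\Delta$ is known in advance the curse disappears, and the optimal rate in dimension about $\log_2 T$ is $\tilde\Theta(T^{2/3}\Delta^{1/3})$ (Appendix B).

**Long Term Constraints for All Agents.** We give a forecaster that is calibrated on every interval. Under it, every agent with strictly feasible constraints has swap regret and constraint violation $T^{o(1)}|I|^{1-1/(d+2)}$ (Theorem 4). A single constraint already makes calibration necessary. We do not close the factor $O(\log d)$ between this exponent and $\alpha_d$, nor the factor 3 above.

## 2 Model and Preliminaries

In each round the adversary chooses $y_t$ knowing the earlier rounds, but not the forecaster's current random choices. The forecaster publishes $p_t\in\mathcal Y$, the agents act, and $y_t$ is revealed. We write $\|\cdot\|$ for the $\ell_\infty$ norm. The dimension is fixed except in Appendix B. In Section 3, $\tilde O$ hides factors $(d\log T)^{O(d)}$.

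**Definition 1 (Agent).** An agent has a finite action set $\mathcal A$, of any size, and a utility $u:\mathcal A\times\mathcal Y\to[0,1]$ that is affine in $y$. It plays a maximizer of $u(\cdot,p_t)$, breaking ties by a fixed order.

Since $\mathcal Y$ is the unit cube, the gradient of each $u(a,\cdot)$ has $\ell_1$ norm at most 1.

**Definition 2 (Attainable Exponents).** An exponent $\alpha$ is *adaptively attainable* if there are forecasters, one for each $T$, such that
$$\mathbb E\,\mathrm{Reg}(u,a,I)\le T^{o(1)}|I|^{1-\alpha}$$
uniformly over fixed outcome sequences, agents, actions and intervals. It is *dynamically attainable* if instead
$$\mathbb E\,\mathrm{Reg}_{\rm dyn}(u,\vec a)\le T^{1-\alpha+o(1)}(\Delta(\vec a)+1)^\alpha$$
uniformly over fixed outcome sequences, agents and benchmarks.

## 3 Proposed Approach and Main Guarantees

The forecaster draws an internal prediction $\mu_t$ and transforms it into the published prediction $p_t$. The transformation also produces a *label*, which determines $p_t$.

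### 3.1 Conditionally Unbiased Predictions

We need the internal predictions to be unbiased conditional on each label and interval. The following lemma is a variant of the guarantee of Noarov et al. (2023), and is proved in Appendix C. Part (b) is used only for constrained agents.

**Lemma 1.** *Let the outcomes lie in a polytope $Q\subset\mathbb R^d$ of diameter at most $\rho$. Let $P\subseteq Q$ be a finite $\varepsilon$-net with $\varepsilon\le\rho$. Let $\mathcal W$ be a finite set and $b=5\ln(2dT^4|\mathcal W|)$.*

*(a) Suppose a map $\omega_t:P\to\mathcal W$ is determined before each round $t$. The forecaster can draw $\mu_t\in P$ so that, with probability at least $1-1/T$, every set $S=\{t\in I:\omega_t(\mu_t)=w\}$, with $I$ an interval and $w\in\mathcal W$, satisfies*
$$\Big\|\sum_{t\in S}(y_t-\mu_t)\Big\|\le\varepsilon|S|+b\rho\sqrt{|S|}.$$

*(b) Let $\mathcal W=P$. The forecaster can deterministically choose distributions $\pi_t$ on $P$, each supported on at most $d+2$ points, so that for every interval $I$ and $\mu\in P$, with $n=\sum_{t\in I}\pi_t(\mu)$,*
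$$\Big\|\sum_{t\in I}\pi_t(\mu)(y_t-\mu)\Big\|\le\varepsilon n+b\rho\sqrt{n+1}.$$

### 3.2 A Rule for Reusing Predictions

A label used $n$ times carries an error of order $\sqrt n$, so we want few labels. Rounding to a coarse grid would be too costly on long intervals. However, moving a prediction slightly toward an average of earlier predictions turns out to cost nothing on intervals that contain them. We use such moves to round, one coordinate at a time.

By enlarging the horizon, assume $T=2^H$. A *block of level* $\ell\in\{0,\dots,H\}$ is a dyadic interval of length $2^\ell$. Put
$$\alpha=\alpha_d,\qquad \delta_\ell=2^{-\lfloor\alpha\ell\rfloor},\qquad \eta=\frac1{16d(H+1)},\qquad \kappa=2+\frac2\eta .$$

A label is built by appending triples $(\ell,i,r)$. Such a triple records that coordinate $i$ was set to a multiple $r$ of $\delta_\ell$.

**Definition 3 (Anchors).** Fix a sequence $w$ of fewer than $d$ triples and a block $B$. List in order the rounds of $B$ whose labels begin with $w$. The $j$-th of these belongs to *generation* $\lfloor\log_2j\rfloor$. Its *$(w,B)$-anchor* is the average of the predictions published in the previous generation. For the single round of generation 0, the anchor is that round's current point at the moment its label equals $w$.

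Each pair $(w,B)$ has at most $H+1$ anchors. A round's anchor is known as soon as its label equals $w$.

Given $\mu_t$, start with $q^0=\mu_t$ and the empty label $w$. For $k=1,\dots,d$, take the following step.

1. For each level $\ell$, let $A_\ell$ be the $(w,B)$-anchor of round $t$, where $B$ is the level-$\ell$ block containing $t$.
2. If $\|A_\ell-q^{k-1}\|\le\kappa\delta_\ell$ for every $\ell$, set $q^k=A_H$, append the round's generation number for $(w,[T])$ to the label, and **stop**.
3. Otherwise, let $\ell_k$ be the smallest level at which this inequality fails. Let $i_k$ be a coordinate in which $A_{\ell_k}$ and $q^{k-1}$ differ most. **Move** from $q^{k-1}$ straight toward $A_{\ell_k}$, by a distance in $[\delta_{\ell_k},2\delta_{\ell_k})$, so that coordinate $i_k$ becomes a multiple $r_k$ of $\delta_{\ell_k}$. Call the new point $q^k$, and append $(\ell_k,i_k,r_k)$ to $w$.

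Publish the last point as $p_t$.

By induction on time, all $(w,B)$-anchors have the coordinate values recorded in $w$. Hence a coordinate never changes after a move sets it, and the $i_k$ are distinct. Rounds with the same final label publish the same prediction. Every prediction is a convex combination of internal predictions.

We draw $\mu_t$ by Lemma 1(a), with $Q=\mathcal Y$ and $P=\{0,1/T,\dots,1\}^d$. Here $\omega_t(\mu)$ is the label that $\mu$ would receive. There are $(dT)^{O(d)}$ possible labels, so $b=\tilde O(1)$. We call this forecaster **Anchored-Rounding**.

### 3.3 Theoretical Guarantees

We first count labels. The *type* of a label is the sequence of pairs $(\ell_k,i_k)$ of its moves. There are $\tilde O(1)$ types.

**Lemma 2.** *In a block of level $n$, the number of distinct labels of a given type is at most $\tilde O(1)\prod_{k:\ell_k\le n}2^{\alpha\ell_k}$.*

*Proof.* Fix the first $k-1$ triples $w$, and count the possible values of $r_k$. If $\ell_k\le n$, there are at most $1+2^{\alpha\ell_k}$.

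If $\ell_k>n$, the block lies in a single block $B$ of level $\ell_k-1$. By minimality of $\ell_k$, the point $q^{k-1}$ is within $\kappa\delta_{\ell_k-1}\le2\kappa\delta_{\ell_k}$ of a $(w,B)$-anchor. So $r_k$ is within $(2\kappa+2)\delta_{\ell_k}$ of one of $H+1$ numbers. This leaves at most $(H+1)(4\kappa+5)$ values.

Multiply these bounds over $k$. A final generation number contributes another factor $H+1$. ∎

Next we bound the cost of the transformation. For the rest of this section, fix an agent, an action $a^*$, and a block $I$ of level $n$ and length $N=2^n$. Define
$$G(y)=\max_a u(a,y)-u(a^*,y),\qquad f_t(y)=u(a_t,y)-u(a^*,y).$$
The function $G$ is convex and nonnegative. Each $f_t$ is affine, with $\|\nabla f_t\|_1\le2$, $f_t\le G$ and $f_t(p_t)=G(p_t)$. The regret is $-\sum_{t\in I}f_t(y_t)$. Let $D_{t,k}=f_t(q^k)-f_t(q^{k-1})$ for step $k$ of round $t$.

**Lemma 3.** *We have*
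$$\sum_{t\in I}f_t(\mu_t)\ge\sum_{t\in I}\Big(\tfrac12G(p_t)+\sum_k|D_{t,k}|\Big)-\tilde O(N^{1-\alpha}).$$

*Proof.* Call a step *fast* if it is a move with $\ell_k\le n$. Every other step has length at most $\kappa\delta_n$, and so has $|D_{t,k}|\le2\kappa\delta_n$. Put $V_t=\sum_k\max(D_{t,k},0)$. Telescoping gives
$$f_t(\mu_t)=G(p_t)+\sum_k|D_{t,k}|-2V_t. \tag{2}$$
It also gives $f_t(q^k)\ge G(p_t)-V_t\ge-V_t$ for every $k$.

A fast step toward an anchor $A_{t,k}$ has $q^k-q^{k-1}=\lambda(A_{t,k}-q^k)$ with $0\le\lambda\le2/(\kappa-2)=\eta$. Hence
$$D_{t,k}=\lambda\big(f_t(A_{t,k})-f_t(q^k)\big)\le\eta\big(G(A_{t,k})+V_t\big).$$
The right side is nonnegative. Summing over steps and using $d\eta\le1/2$, we get
$$V_t\le2\eta\sum_{k\text{ fast}}G(A_{t,k})+4d\kappa\delta_n. \tag{3}$$

The anchor of a fast step differs from the current point. It is therefore an average over the previous generation, whose rounds lie in $I$. By convexity, $G(A_{t,k})$ is at most the average of $G(p_s)$ over that generation. A generation is at most twice as large as its predecessor. For fixed $k$ and $\ell$, each round lies in at most one list with $k-1$ triples and a block of level $\ell$. Therefore
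$$\sum_{t\in I}\sum_{k\text{ fast}}G(A_{t,k})\le2d(H+1)\sum_{s\in I}G(p_s).$$
With (3), this gives $2\sum_{t\in I}V_t\le\frac12\sum_{t\in I}G(p_t)+8d\kappa\delta_nN$. Substitute into (2). ∎

### 3.4 Bounding the Regret

Lemma 2 controls the error whenever a type has few labels. When it has many, equation (1) will force all $d$ of its steps to be fast. The positive terms of Lemma 3 then pay for most of the error.

**Theorem 1.** *Against any adaptive adversary, with probability at least $1-1/T$, Anchored-Rounding guarantees*
$$\mathrm{Reg}(u,a,I)\le\tilde O\big(|I|^{1-\alpha_d}\big)$$
*simultaneously for all agents, actions $a$ and intervals $I$.*

*Proof.* Condition on the event of Lemma 1(a). Every interval is a disjoint union of at most $2(H+1)$ blocks. So it suffices to treat a block $I$ of level $n\ge1$.

Suppose label $w$ is used $n_w\ge1$ times in $I$. Its rounds share a prediction $p_w$ and a function $f_t$, whose gradient we call $g_w$. By Lemma 1(a), the sum of $f_t(\mu_t)-f_t(y_t)$ over these rounds is at most $2b\|g_w\|_1\sqrt{n_w}$. By Lemma 3, the regret is at most $\sum_wE_w+\tilde O(N^{1-\alpha})$, where
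$$E_w=2b\|g_w\|_1\sqrt{n_w}-\tfrac12n_wG(p_w)-\sum_{t\in I\text{ with label }w}\ \sum_k|D_{t,k}|.$$
We show that $\sum_wE_w\le\tilde O(N^{1-\alpha})$ within each type.

Fix a type. Sort those of its levels that are at most $n$ as $h_1\le\dots\le h_m$, and put $h_{m+1}=n+1$. For $0\le j\le m$, let
$$X_j=2\alpha n+\alpha(h_1+\dots+h_j).$$

*Case 1: $h_j\ge X_{j-1}$ for some $j\le m+1$.* Then $h_j\ge1$. Split $I$ into blocks of level $h_j-1$ and apply Lemma 2 to each. The number of labels of this type in $I$ is at most
$$\tilde O\big(2^{\,n-h_j+\alpha(h_1+\dots+h_{j-1})}\big)\le\tilde O(N^{1-2\alpha}).$$
By Cauchy–Schwarz, $\sum_wE_w\le4b\sum_w\sqrt{n_w}\le\tilde O(N^{1-\alpha})$.

*Case 2: $h_j<X_{j-1}$ for all $j\le m+1$.* Then $X_j\le(1+\alpha)X_{j-1}$ for $j\le m$, so
$$n+1<X_m\le2\alpha n(1+\alpha)^m.$$
By (1), this forces $m=d$ and $X_d\le(1+\alpha)n$. Hence $\alpha\sum_k\ell_k\le(1-\alpha)n$, and
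$$\prod_{k=1}^d(1+1/\delta_{\ell_k})\le2^dN^{1-\alpha}. \tag{4}$$
The left side is the size of the grid that contains this type's predictions. We show that the average cost per grid point is $\tilde O(1)$.

Labels with $g_w=0$ have $E_w\le0$. For any other label, choose $k$ to maximize $3^k|g_{w,i_k}|$. Write $\gamma=|g_{w,i_k}|$ and $\delta=\delta_{\ell_k}$. Then
$$\|g_w\|_1\le3^d\gamma/2\qquad\text{and}\qquad\sum_{j>k}|g_{w,i_j}|\le\gamma/2.$$
Step $k$ leaves coordinates $i_1,\dots,i_{k-1}$ unchanged. Its largest change is in coordinate $i_k$, and is at least $\delta$. So $|D_{t,k}|\ge\delta\gamma/2$ in each round with this label. Maximizing over $n_w$,
$$E_w\le3^db\gamma\sqrt{n_w}-\tfrac12n_w\big(G(p_w)+\delta\gamma\big)\le\frac{9^db^2}{2}\cdot\frac{\gamma^2}{G(p_w)+\delta\gamma}. \tag{5}$$

Group the labels by $k$, by the sign of $g_{w,i_k}$, and by the values $r_j$ for $j\ne k$. The predictions in a group lie on a line in direction $i_k$, at least $\delta$ apart. Order them as $p^1,p^2,\dots$ in the direction of the sign. Let $\gamma_j\in(0,2]$ be the value of $\gamma$ at $p^j$, and let $\Gamma_j=\gamma_1+\dots+\gamma_j$.

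The affine function associated with $p^j$ supports $G$ there, so $G(p^{j+1})\ge G(p^j)+\delta\gamma_j$. As $G\ge0$, it follows that $G(p^j)+\delta\gamma_j\ge\delta\Gamma_j$. Thus
$$\sum_j\frac{\gamma_j^2}{G(p^j)+\delta\gamma_j}\le\frac1\delta\sum_j\frac{\gamma_j^2}{\Gamma_j}\le\frac3\delta\sum_j\frac{\gamma_j}{1+\Gamma_j}\le\frac3\delta\ln\Big(1+\sum_j\gamma_j\Big)=O\Big(\frac{\log T}\delta\Big).$$
For each $k$ there are at most $2\prod_{j\ne k}(1+1/\delta_{\ell_j})$ groups. Now (4) and (5) give $\sum_wE_w\le\tilde O(N^{1-\alpha})$. ∎

Summing over the intervals on which a benchmark is constant, and using concavity, gives a dynamic guarantee.

**Corollary 1.** *On the same event, all agents and all benchmarks $\vec a$ satisfy*
$$\mathrm{Reg}_{\rm dyn}(u,\vec a)\le\tilde O\big(T^{1-\alpha_d}(\Delta(\vec a)+1)^{\alpha_d}\big).$$

The failure event adds at most 1 to any expected regret. So $\alpha_d$ is both adaptively and dynamically attainable.

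## 4 Lower Bounds

The idea is as follows. A coordinate that stays constant for $L$ rounds must be predicted to accuracy $L^{-\alpha}$. It can therefore pass through $L^\alpha$ distinguishable values, which takes $L^{1+\alpha}$ rounds. Nesting $d-1$ such coordinates like the digits of a counter gives $N=L^{(1+\alpha)^{d-1}}$ rounds in which the prediction reveals the current epoch of length $L$. The last coordinate is a fair coin. Some agent bets on the wrong side of it in every epoch, and loses about $L^{-1/2}$ per round. Comparing this with $N^{-\alpha}$ gives (1).

We use random outcome sequences. Definition 2 covers every fixed sequence and agent, so its bounds also hold on average, even when the agent depends on the sequence. Our utilities are $O(d)$ in absolute value, and rescaling them to $[0,1]$ affects only constants.

### 4.1 Forcing Accurate Predictions

**Lemma 4.** *(a) Suppose $y_{t,i}$ has conditional mean $v$, given the past, throughout an interval $I$. If every agent has expected regret at most $R$ to every action on $I$, then for $\varepsilon\in(0,1]$,*
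$$\mathbb E\,\#\{t\in I:|p_{t,i}-v|>\varepsilon\}=O(R/\varepsilon).$$

*(b) Suppose $y_{t,i}$ is a deterministic multiple of $1/m$ that changes $\Delta$ times. If every agent has expected dynamic regret at most $R$ against benchmarks with $\Delta$ changes, then*
$$\mathbb E\,\#\{t:|p_{t,i}-y_{t,i}|>1/(4m)\}=O(m^2R).$$

*Proof.* (a) Take two actions with utilities $0$ and $y_i-v-\varepsilon$, with ties going to the first. The second is played exactly when $p_{t,i}>v+\varepsilon$. Each such round adds $\varepsilon$ to the expected regret to the first action. The other side is symmetric.

(b) Take the actions $v\in\frac1{4m}\mathbb Z\cap[0,1]$, with utility $2vy_i-v^2$. The agent plays an action nearest to $p_{t,i}$. Its regret in round $t$ to the benchmark action $y_{t,i}$ is $(a_t-y_{t,i})^2$. This is at least $1/(16m^2)$ in every counted round. ∎

### 4.2 An Agent Harmed by Accuracy

Write $y=(x,z)$ and $p=(\hat x,\hat z)$, where $z$ is the last coordinate. Let the $z_t$ be independent fair bits, and let the $x_t$ be deterministic. Suppose an interval $J$ is divided into *epochs* of odd length $L$, with $x_t=x^e$ throughout epoch $e$.

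Given $\sigma,r>0$, call a round of epoch $e$ *accurate* if
$$|\hat z_t-\tfrac12|\le\sigma\qquad\text{and}\qquad\|\hat x_t-x^{e'}\|_2^2\ge\|\hat x_t-x^e\|_2^2+r\quad\text{for all }e'\ne e.$$
Let $\xi_t=2z_t-1$, and let $s_e$ be the sign of the sum of the $\xi_t$ in epoch $e$. Consider the agent with one action for each epoch, and utility
$$u(e,y)=\theta\big(2\langle x^e,x\rangle-\|x^e\|_2^2\big)-s_e(2z-1),\qquad\theta=5\sigma/r. \tag{6}$$

**Lemma 5.** *There is an absolute constant $c_0>0$ such that the following holds for all large $L$. Suppose the expected number of inaccurate rounds in $J$ is at most $|J|/8$. Divide $J$ into segments of $k$ epochs, on each of which the points $x_t$ have Euclidean diameter at most $\varrho$. Let the benchmark play the action of the first epoch of each segment throughout that segment. Then the expected regret of agent (6) on $J$ is at least*
$$|J|\Big(\frac{c_0}{\sqrt L}-\frac1{\sqrt{kL}}-\theta\varrho^2\Big).$$

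*Proof.* If the benchmark plays $e_0$ in round $t$, the regret in that round is
$$\theta\big(\|x^{a_t}-x_t\|_2^2-\|x^{e_0}-x_t\|_2^2\big)+s_{a_t}\xi_t-s_{e_0}\xi_t.$$
The first term is at least $-\theta\varrho^2$. The last term, summed over a segment, has expected absolute value at most $\sqrt{kL}$. It remains to prove that $\mathbb E\sum_{t\in J}s_{a_t}\xi_t\ge c_0|J|/\sqrt L$.

Fix a round $t$ in epoch $e$. Condition on the forecaster's randomness and on all coins except $\xi_t$. This fixes $p_t$. Call $t$ *pivotal* if the other coins of its epoch sum to zero. If $t$ is not pivotal, the agent is fixed too, and $s_{a_t}\xi_t$ has conditional mean zero.

If $t$ is pivotal, then $s_e=\xi_t$. Let $a^\pm$ be the action played when $\xi_t=\pm1$, and let $s^\pm$ be its sign in that case. The conditional mean is $(s^+-s^-)/2$. It could be negative only if $s^+=-1$ and $s^-=1$. In that case neither action is $e$. Both are then the first maximizer among the other actions, whose utilities do not depend on $\xi_t$. This gives $a^+=a^-$ and $s^+=s^-$, a contradiction. So the conditional mean is nonnegative.

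If a pivotal round is accurate, then $a^\pm=e$ because $\theta r>4\sigma$, and the conditional mean is 1. Thus
$$\mathbb E[s_{a_t}\xi_t]\ge\Pr(t\text{ is accurate and pivotal}).$$

Call $t$ *balanced* if it is among the first $(L+1)/2$ rounds of its epoch and the earlier coins of the epoch have a sum $S$ with $|S|\le\sqrt L$. By Chebyshev's inequality, the expected number of balanced rounds is at least $|J|/4$. So the expected number of rounds that are both balanced and accurate is at least $|J|/8$.

Both properties are determined before $\xi_t$ is drawn. After a balanced round, between $(L-1)/2$ and $L-1$ coins of the epoch remain, and their number has the parity of $S$. By Stirling's formula, they sum to $-S$ with probability $\Omega(1/\sqrt L)$. This makes the round pivotal, and the claim follows. ∎

### 4.3 Bounding the Exponents

For $d\ge2$, $\beta>0$ and large odd $L$, define
$$L_1=L,\qquad m_i=\lceil L_i^\beta\rceil,\qquad L_{i+1}=m_iL_i,\qquad x_{t,i}=\frac{\lfloor(t-1)/L_i\rfloor\bmod m_i}{m_i}\quad(1\le i<d). \tag{7}$$
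The sequence $x_t$ has period $N=L_d=\Theta(L^{(1+\beta)^{d-1}})$. The epochs of one period have distinct points.

Put $m=\max_im_i$. If $|\hat x_{t,i}-x_{t,i}|\le1/(4m_i)$ for all $i$, then the second accuracy condition holds within the period, with $r=1/(2m^2)$. We use this $r$, so $\theta=10\sigma m^2$.

**Theorem 2.** *No $\alpha>\alpha_d$ is adaptively attainable. Hence $\alpha_d$ is the optimal adaptive regret exponent in every dimension.*

*Proof.* For $d=1$ this is the classical $\Omega(\sqrt T)$ bound for guessing fair coins. Let $d\ge2$, suppose $\alpha>\alpha_d$ is attainable, and choose $\beta\in(\alpha_d,\alpha)$. Use (7) with $T=N^{\lceil4/\alpha\rceil}$ and $\sigma=N^{-3}$. Note that $T^{o(1)}=L^{o(1)}$.

Apply Lemma 4(a) to each interval of length $L_i$ on which coordinate $i$ is constant, and to the last coordinate on $[T]$. The expected fraction of inaccurate rounds is at most
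$$T^{o(1)}\Big(\sum_im_iL_i^{-\alpha}+T^{-\alpha}/\sigma\Big)=o(1).$$
So some period $J$ satisfies the hypothesis of Lemma 5. Take $J$ as a single segment. Since $\theta\le10/N$, $\varrho^2\le d$ and $N/L\to\infty$, the expected regret on $J$ is $\Omega(N/\sqrt L)$.

The assumed guarantee now gives $N^\alpha\le L^{1/2+o(1)}$. This is false, because $\alpha(1+\beta)^{d-1}>1/2$. ∎

**Remark 1 (Multiclass Prediction).** The exponent $\alpha_{K-1}$ is also optimal for $K$ classes and all bounded proper losses. For the upper bound, take $Q$ to be the simplex, with a $1/T$-net. The published predictions stay in $Q$. The proof uses only that gradients are $O(K)$ and that the agent's maximizer is a function of $p_t$. For the lower bound, embed a small cube in the simplex and draw the class from $y_t$. Expected regrets to fixed actions are unchanged, and Lemmas 4(a) and 5 do not require predictions to lie in the cube.

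**Theorem 3.** *No $\alpha>3\alpha_d$ is dynamically attainable. For $d\ge2$, the exponent $0.49$ is not dynamically attainable.*

*Proof.* The case $d=1$ is again classical. For $d\ge2$, suppose $\alpha>3\alpha_d$ is attainable, and choose $\beta\in(\alpha_d,\alpha/3)$. Use (7) with $T=N$ and $\sigma=T^{-3\beta}$. Apply Lemma 4(b) to the first $d-1$ coordinates and Lemma 4(a) to the last. The expected fraction of inaccurate rounds is at most
$$T^{o(1)}\Big(\sum_im_i^2L_i^{-\alpha}+T^{3\beta-\alpha}\Big)=o(1).$$
Here $\theta=O(T^{-\beta})$, and $T^\beta\ge L^{1/2+\Omega(1)}$ because $\beta>\alpha_d$. Lemma 5 with one segment gives regret $\Omega(T/\sqrt L)$ to a fixed action. This exceeds $T^{1-\alpha+o(1)}$.

For the second claim, it suffices to treat $d=2$, since extra coordinates can be held constant. Suppose $0.49$ is attainable. For large odd $n$, take
$$L=n^{25},\quad m=n^5,\quad T=n^{30},\quad k=n,\quad\sigma=n^{-14.6},\quad x_t=\lfloor(t-1)/L\rfloor/m.$$
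By Lemma 4, the expected fraction of inaccurate rounds is at most $T^{o(1)}(n^{10-12.25}+n^{14.6-14.7})=o(1)$. Segments of $k$ epochs have $\varrho\le k/m$, so $\theta\varrho^2\le10n^{-12.6}$. Lemma 5 gives dynamic regret $\Omega(Tn^{-12.5})$. The guarantee allows only $T^{1+o(1)}(kL)^{-0.49}=Tn^{-12.74+o(1)}$. ∎

## 5 Agents with Long Term Constraints

We now use the constrained model of Bechavod, Lu and Roth (2025b). An agent also has constraints $c_j:\mathcal A\times\mathcal Y\to[-1,1]$, affine in $y$. It maximizes $u(\cdot,p_t)$ among the actions with $c_j(a,p_t)\le0$ for all $j$. If there are none, it acts arbitrarily.

Let $\mathcal A_I^\lambda$ be the set of actions with $c_j(a,y_t)\le-\lambda$ for all $j$ and all $t\in I$. Define the constraint violation, the swap regret and the calibration error on $I$ by
$$\mathrm{CCV}(I)=\max_j\sum_{t\in I}c_j(a_t,y_t),\qquad \mathrm{Reg}^\lambda_{\rm swap}(I)=\max_{\phi:\mathcal A\to\mathcal A_I^\lambda}\sum_{t\in I}\big(u(\phi(a_t),y_t)-u(a_t,y_t)\big),$$
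$$\mathrm{Cal}(I)=\sum_pe_p,\qquad\text{where }e_p=\Big\|\sum_{t\in I:\,p_t=p}(y_t-p)\Big\|.$$
Serving all constrained agents simultaneously is equivalent to calibration, in the following sense.

**Lemma 6.** *If $\lambda\in(0,1]$ and $\mathcal A_I^\lambda\ne\emptyset$, then $\mathrm{CCV}(I)$ and $\mathrm{Reg}^\lambda_{\rm swap}(I)$ are at most $2\,\mathrm{Cal}(I)/\lambda$. Conversely, for every transcript and interval, some agent with one constraint has $\mathcal A_I^1\ne\emptyset$ and $\mathrm{CCV}(I)=\mathrm{Cal}(I)$.*

*Proof.* Consider the $n_p$ rounds of $I$ with prediction $p$. If $e_p>\lambda n_p/2$, they contribute at most $n_p\le2e_p/\lambda$ to either quantity. Otherwise their average outcome is within $\lambda/2$ of $p$. The constraints are 2-Lipschitz, so every action in $\mathcal A_I^\lambda$ is feasible at $p$. The predicted violation and predicted regret are then nonpositive, and the realized ones sum to at most $2e_p$.

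For the converse, give the agent an action $a_p$ for each prediction $p$ used in $I$, with utility $(2\langle p,y\rangle-\|p\|_2^2+d)/(2d)$. Let $c(a_p,y)=\pm(y-p)_i$, with the sign and coordinate that attain $e_p$. Add one action with utility 0 and constraint value $-1$. At $p$, the action $a_p$ is feasible and uniquely optimal. So the violation is $\sum_pe_p$. ∎

Dagan et al. (2025) show that an adversary can force expected calibration error $\Omega(T^{0.54389})$ for binary outcomes. So one constraint rules out a simultaneous square-root guarantee even for $d=1$.

**Theorem 4.** *There is a forecaster that, against any adaptive adversary, satisfies*
$$\mathrm{Cal}(I)\le T^{o(1)}|I|^{1-1/(d+2)}\quad\text{for all intervals }I$$
*with probability at least $1-1/T$. On this event, for all constrained agents, intervals $I$ and $\lambda\in(0,1]$ with $\mathcal A_I^\lambda\ne\emptyset$,*
$$\max\big\{\mathrm{CCV}(I),\ \mathrm{Reg}^\lambda_{\rm swap}(I)\big\}\le\lambda^{-1}T^{o(1)}|I|^{1-1/(d+2)}.$$

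The calibration bound is proved in Appendix D, and the second bound follows from Lemma 6. Summing over intervals gives dynamic swap regret $\lambda^{-1}T^{1-1/(d+2)+o(1)}(\Delta+1)^{1/(d+2)}$ against rules that change $\Delta$ times and map into $\mathcal A_I^\lambda$ on each interval $I$ of constancy. Unconstrained agents are the special case $c\equiv-1$. By Theorems 2 and 3, the exponents of both bounds are therefore optimal up to a factor $O(\log d)$.

## References

- Y. Bechavod, J. Lu, A. Roth (2025a). Online omniprediction with long-term constraints. arXiv:2509.11357.
- Y. Bechavod, J. Lu, A. Roth (2025b). Dynamic regret bounds for online omniprediction with long term constraints. arXiv:2510.07266.
- N. Collina, J. Lu, G. Noarov, A. Roth (2026). Optimal lower bounds for online multicalibration. arXiv:2601.05245.
- Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, P. Okoroafor (2025). Breaking the $T^{2/3}$ barrier for sequential calibration. STOC.
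- A. Daniely, A. Gonen, S. Shalev-Shwartz (2015). Strongly adaptive online learning. ICML.
- H. Federer, W. Fleming (1960). Normal and integral currents. *Annals of Mathematics*.
- D. Foster, R. Vohra (1998). Asymptotic calibration. *Biometrika*.
- D. Freedman (1975). On tail probabilities for martingales. *Annals of Probability*.
- P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder (2022). Omnipredictors. ITCS.
- S. Hart (2022). Calibrated forecasts: the minimax proof. Preprint.
- L. Hu, Y. Wu (2024). Predict to minimize swap regret for all payoff-bounded tasks. FOCS.
- A. Kalai, S. Vempala (2005). Efficient algorithms for online decision problems. *JCSS*.
- J. N. Kaur, I. Gibbs, M. I. Jordan (2026). Locally adaptive multi-objective learning. arXiv:2602.14952.
- R. Kleinberg, R. Paes Leme, J. Schneider, Y. Teng (2023). U-calibration: forecasting for an unknown agent. COLT.
- J. Liu, H. Luo, L. Ratliff (2026). Adaptive calibration in non-stationary environments. arXiv:2605.11490.
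- H. Luo, S. Senapati, V. Sharan (2024). Optimal multiclass U-calibration error and beyond. NeurIPS.
- G. Noarov, R. Ramalingam, A. Roth, S. Xie (2023). High-dimensional prediction for sequential decision making. Preprint; ICML 2025.
- P. Okoroafor, R. Kleinberg, M. Kim (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.
- M. Qiao, G. Valiant (2021). Stronger calibration lower bounds via sidestepping. STOC.
- J. Rivkin, R. Deo-Campo Vuong, R. Kleinberg, C. Onyeze, E. Sinanaj, É. Tardos (2026a). Improved multi-dimensional forecasting for swap regret. arXiv:2606.29533.
- J. Rivkin, P. Okoroafor, M. Kim (2026b). The sample complexity of multi-class omniprediction. arXiv:2612.32399.
- A. Roth, M. Shi (2024). Forecasting for swap regret for all downstream agents. arXiv:2402.08753.
- V. Vovk, A. Takemura, G. Shafer (2005). Defensive forecasting. AISTATS.

## Appendix A: Additional Related Work

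Omniprediction originates with Gopalan et al. (2022), and its version with long term constraints with Bechavod, Lu and Roth (2025a). Kaur et al. (2026) study locally adaptive guarantees for a given family of objectives. Liu et al. (2026) bound calibration error in terms of the non-stationarity of the data.

For $d=1$, all agents reduce to threshold agents (Kleinberg et al., 2023). This underlies the square-root rates of Hu and Wu (2024) and Okoroafor et al. (2025), and we claim no novelty for the exponent $\alpha_1=1/2$. In higher dimensions, Roth and Shi (2024) and Rivkin et al. (2026a) bound swap regret for all agents with $k$ actions. The latter obtain $\tilde O(d\sqrt{kT})$. With no bound on the number of actions, grid-based calibration (Foster and Vohra, 1998) and the multiclass omnipredictor of Rivkin et al. (2026b) give exponents $\alpha$ of order $1/d$, tuned to one time scale. Theorem 1 gains a factor of order $\log d$ and holds at all scales.

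Our lower bound encodes many signs in one utility function, as Rivkin et al. (2026b) do in a setting with contexts. Forcing distinct predictions and then charging for their sampling noise is also the method of Qiao and Valiant (2021) and Collina et al. (2026). Here there are no contexts, and the regret requirement itself forces the distinct predictions.

In the upper bound, the internal prediction plays the role of the conditional mean in the minimax proof of calibration (Hart, 2022). Pushing points onto grid faces of decreasing dimension is inspired by the deformation technique of Federer and Fleming (1960). Dyadic blocks are standard in adaptive regret (Daniely et al., 2015).

## Appendix B: Analysis for a Known Number of Changes

**Theorem 5.** *Given $\Delta\ge1$, one forecaster gives every agent expected dynamic regret $O(d^{1/3}T^{2/3}\Delta^{1/3})$ on every fixed sequence, against every benchmark with at most $\Delta$ changes. Conversely, let $T=\Delta n^3$ with $\Delta$ even and $n$ odd and large, and let $d\ge1+\lceil\log_2T\rceil$. Then every forecaster has worst-case expected dynamic regret $\Omega(T^{2/3}\Delta^{1/3}/\log T)$ against these benchmarks.*

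*Proof.* The upper bound is a standard restarting argument. Draw $(Z,Z')$ uniformly from $[0,M]^d\times[M,2M]$, and predict
$$p_t=\frac{Z+\sum_{s<t}y_s}{Z'+t-1}.$$
A best responding agent then follows the perturbed leader on the vectors $(y_t,1)$. Its expected regret over $L$ rounds is $O(M+dL/M)$ (Kalai and Vempala, 2005). Take $M=\sqrt{dL}$ and restart every $L$ rounds. The benchmark changes within at most $\Delta$ of these periods, so the dynamic regret is $O(T\sqrt{d/L}+\Delta L)$. Optimize $L$.

For the lower bound, put $D=\lceil\log_2T\rceil$. Holding extra coordinates constant, assume $d=D+1$. Use epochs of length $L=n^2$ with distinct points $x^e\in\{0,1\}^D$. Let $R$ be the forecaster's guarantee.

Split the epochs into $2n$ groups of size $\Delta/2$. For each group, take an agent with a zero-utility action and, for each epoch $e$ in the group, an action of utility $1/4-\|x-x^e\|_1$. These utilities are affine on the cube and have range $O(D)$. The benchmark that is optimal in every round changes at most $\Delta$ times. Each round of the group with $\|\hat x_t-x_t\|_1>1/4$ costs at least $1/4$. So the expected number of such rounds, over all groups, is $O(nDR)$.

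Take $r=1/2$ and $\sigma=c_0/(40nD)$. By the above and Lemma 4(a), the expected number of inaccurate rounds is $O(nDR)$. If $R$ is at most a small enough constant times $T/(nD)$, then Lemma 5 applies with one segment. Since $\theta\varrho^2\le\theta D=c_0/(4n)$, agent (6) has utilities $O(1)$ and regret $\Omega(T/n)$. This is a contradiction. Hence $R=\Omega(T/(nD))$, and $T/n=T^{2/3}\Delta^{1/3}$. ∎

## Appendix C: Unbiased Prediction Algorithm

We prove Lemma 1 by a betting argument in the style of Vovk et al. (2005).

*Proof of Lemma 1.* A *test* consists of an interval $I$, a label $w$, a coordinate $i$, a sign $s$ and an integer $m\in[T]$. There are at most $2dT^3|\mathcal W|$ tests, and each starts with wealth 1. Put
$$X(\mu,y)=\frac{s(y-\mu)_i-\varepsilon}{2\rho}\in[-1,1].$$
If $t\in I$ and $\omega_t(\mu_t)=w$, the test's wealth is multiplied by $1+X(\mu_t,y_t)/(2\sqrt m)$.

For each $\mu$, the change in total wealth is affine in $y$. For each $y\in Q$, a net point within $\varepsilon$ of $y$ makes this change nonpositive. By the minimax theorem, some distribution $\pi_t$ on $P$ makes the expected change nonpositive for all $y\in Q$. By Carathéodory's theorem in the $(d+1)$-dimensional space of affine functions, $\pi_t$ needs at most $d+2$ support points. It can be found by a linear program, whose size in Section 3 is polynomial in $T$ for fixed $d$.

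For (a), draw $\mu_t\sim\pi_t$. Total wealth is a nonnegative supermartingale. By Markov's inequality, with probability at least $1-1/T$ every final wealth is at most $e^{b/5}$. If $S$ is nonempty, take $m=|S|$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\sum_{t\in S}X(\mu_t,y_t)\le2\sqrt m\,(b/5+1/4)\le b\sqrt m/2.$$
Multiplying by $2\rho$ proves (a).

For (b), let $\omega_t$ be the identity. Replace each wealth multiplier by its expectation under $\pi_t$, which is $1+\pi_t(w)X(w,y_t)/(2\sqrt m)$ for $t\in I$. Total wealth now never increases. Repeat the calculation with $m=\max(1,\lceil n\rceil)$, using $\sum_{t\in I}\pi_t(w)^2\le n$. ∎

## Appendix D: Calibration on Every Interval

*Proof of Theorem 4.* Let $K=\lceil e^{\sqrt{\ln T}}\rceil$, $D=\lceil\log_KT\rceil$ and $\rho_j=K^{-j}$. Let $b=O(\log T)$ be a large enough integer, and put $n_j=(9bK)^{2j}$. Both $K$ and $b^D$ are $T^{o(1)}$.

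*The forecaster.* Build a tree of depth $D$ whose root has center $0$. A node $v$ of depth $j<D$ with center $c_v$ has the box
$$Q_v=\{y\in\mathcal Y:\|y-c_v\|\le6\rho_j\}.$$
It has one child centered at each point of $Q_v\cap\rho_{j+1}\mathbb Z^d$, so at most $(13K)^d$ children. Each round follows a random path from the root to a leaf, and publishes the leaf's center.

The node $v$ divides its visits into batches of $n_j$. It runs Lemma 1(b) on $Q_v$ with one step per batch. The outcome of a step is the batch's average outcome, projected onto $Q_v$. Its distribution $\pi_t$ over children is constant during a batch, and each visit draws a child afresh.

*Sampling error.* Freedman's (1975) inequality says that martingale differences bounded by 1, with total conditional variance $V$, satisfy
$$\Pr\Big(\sum_tZ_t\ge x,\ V\le\nu\Big)\le\exp\Big(-\frac{x^2}{2\nu+2x/3}\Big).$$
Fix a node $v$, a child $v'$ and an interval. Let $S$ be the set of visits to $v$ in the interval. Let $n$ be the number that continue to $v'$, and let $\bar n=\sum_{t\in S}\pi_t(v')$.

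Apply the inequality to each coordinate of $\sum_{t\in S}(\mathbf 1[t\text{ visits }v']-\pi_t(v'))(y_t,1)$, whose conditional variance is at most $\bar n$. Take a union bound over the $T^{O(d)}$ choices of node, child, interval, coordinate, sign and integer $\nu\le T$. With probability at least $1-1/T$, all these sums are $O(\sqrt{\bar n\log T}+\log T)$. The last coordinate gives $\bar n=O(n+\log T)$. So for large enough $b$,
$$\bar n\le2n+b^2,\qquad\Big\|\sum_{t\in S}\big(\mathbf 1[t\text{ visits }v']-\pi_t(v')\big)(y_t-x)\Big\|\le b\sqrt{n+1}\quad\text{for all }x\in\mathcal Y. \tag{8}$$
Condition on this event.

*An invariant.* We claim that any $n$ consecutive visits to a node $v$ of depth $j$ satisfy
$$\Big\|\sum(y_t-c_v)\Big\|\le\rho_j(5n+n_j). \tag{9}$$
This is clear at the root. Suppose it holds at $v$. Then every complete batch has its average in $Q_v$, so the projection has no effect.

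With the notation above, consider $\sum_{t\in S}\pi_t(v')(y_t-c_{v'})$. By Lemma 1(b), the batches contained in $S$ contribute at most $\rho_{j+1}\bar n+12b\rho_j\sqrt{n_j(\bar n+n_j)}$ in norm. There are at most two partial batches. Each contributes at most $12\rho_jn_j$, by (9) and $\|c_{v'}-c_v\|\le6\rho_j$. Add the sampling error from (8) and use $2\sqrt{xy}\le x+y$. The $n$ visits to $v'$ then satisfy
$$\Big\|\sum(y_t-c_{v'})\Big\|\le\rho_{j+1}\big(2\bar n+n_j+36b^2K^2n_j+24Kn_j+n+1+b^2K^{2j+2}\big).$$
This is at most $\rho_{j+1}(5n+65b^2K^2n_j)$, which proves (9) for $v'$.

*Calibration error.* Fix an interval $I$. Call a node of depth $j$ *light* if it has at most $n_j$ visits in $I$. All leaves are light. Consider a topmost light node $v$, of depth $j$.

At each node of its subtree, the visits in $I$ meet at most two batches. So at most $(2d+4)^D=T^{o(1)}$ leaves below $v$ are visited during $I$.

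For a node in this subtree, let $\beta$ be the largest value of $\|\sum(y_t-c_v)\|$ over runs of its consecutive visits in $I$. At $v$ we have $\beta\le6\rho_jn_j$ by (9). Each node uses at most two distributions during $I$, so (8) gives
$$\beta(\text{child})\le2\beta(\text{parent})+b\sqrt{n_j+1}.$$
Every leaf below $v$ has its center within $12\rho_j$ of $c_v$. Hence each such leaf contributes at most
$$2^D\big(6\rho_jn_j+b\sqrt{n_j+1}\big)+12\rho_jn_j=T^{o(1)}K^j$$
to $\mathrm{Cal}(I)$. Merging leaves with equal centers can only decrease the total.

There are at most $(13K)^{dj}$ nodes of depth $j$. For $j\ge1$, at most $(13K)^d|I|/n_{j-1}$ of them have a parent that is not light. Therefore
$$\mathrm{Cal}(I)\le T^{o(1)}\sum_{j=0}^DK^j\min\big(K^{dj},\,|I|K^{-2j}\big)\le T^{o(1)}|I|^{(d+1)/(d+2)}.\qquad∎$$
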